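# A SHORT PROOF OF THE NEAR-OPTIMALITY OF THE DOUBLE KERNEL METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two kernel estimates $f_{nh}$ and $g_{nh}$ of a density $f$ are computed from one sample, with kernels $K$ and $L$, and $H$ is the smoothing factor that brings them closest in $L_1$. Devroye (1989) proved that, for suitable kernels and smooth densities,
$$\limsup_{n\to\infty}\frac{\mathbf E\int|f_{nH}-f|}{\mathbf E\inf_h\int|f_{nh}-f|}\le\frac{1+u}{1-u},\qquad u=4\sqrt{\int L^2\Big/\int K^2}<1.$$
We give a short, self-contained proof. It consists of one limit theorem, applied once to the error and once to the criterion. The same argument lowers the constant to $1/(1-u/4)$, and shows that an explicit multiple of $H$ attains the constant one.

**Keywords and phrases.** Kernel estimate. Double kernel method. $L_1$ error. Bandwidth selection. Asymptotic optimality.

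**Mathematics Subject Classifications:** 62G07, 62G20.

**Table of contents.** 1. Introduction. 2. C-optimality. 3. The uniform limit. 4. References.

## Section 1: INTRODUCTION

Let $X_1,\dots,X_n$ be independent real random variables with common density $f$. Write $G_h(x)=G(x/h)/h$ for any function $G$. Two kernels $K$ and $L$, each of integral one, give the estimates
$$f_{nh}(x)=\frac1n\sum_{j=1}^nK_h(x-X_j),\qquad g_{nh}(x)=\frac1n\sum_{j=1}^nL_h(x-X_j).$$
The double kernel method of Devroye (1989) selects a random variable $H$ that minimizes $\int|f_{nh}-g_{nh}|$ over all $h>0$. The choice is called *$C$-optimal* for $f$ if
$$\mathbf E\int|f_{nH}-f|\le(C+o(1))\inf_h\mathbf E\int|f_{nh}-f|.$$
The main result of that paper, Theorem O1, is $C$-optimality with $C=(1+u)/(1-u)$. Its Theorem S1 then moves the infimum inside the expectation. We prove the stronger, combined statement. The universal consistency of the method is a separate theorem, which we neither use nor reprove.

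The method was later studied by Berlinet and Devroye (1994) and Eggermont and LaRiccia (2001), and its $L_2$ relatives by Jones (1998). Hall and Wand (1988) obtained asymptotic $L_1$ optimality with a plug-in rule. Devroye and Lugosi (1996, 1997) obtained the constant 3 for all densities with a minimum distance rule. These last two approaches concern other selectors and do not give Devroye's theorem, of which we know no earlier short proof.

The original proof shows that the error of $g_{nH}$ is a small fraction of the error of $f_{nH}$. This calls for bounds on bias and variation at a random smoothing factor. They are obtained from the consistency theory, an independent copy of $H$, and twelve further lemmas.

We never estimate the error of $g_{nH}$. The proof rests instead on two observations.

A. The error $\int|f_{nh}-f|$ and the criterion $\int|f_{nh}-g_{nh}|$ are the same functional, evaluated at $K$ and at $K-L$. Their limits have the same bias term, and their noise terms differ by a known factor.

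B. After normalization, the *reciprocal* of this functional converges uniformly over all $h>0$. We may therefore substitute $H$, or the best smoothing factor for the sample, without first locating it or separating it from the data.

Several ingredients are borrowed. The normal approximation in Lemma U1 goes back to Devroye and Györfi (1985, Chapter 5) and Hall and Wand (1988). We prove it under the present hypotheses, using a weight as in the usual proof of Carlson's inequality. The geometric grid, the use of isolated data points for small $h$, and the use of characteristic functions for large $h$ all occur in Devroye (1989). For the bounded difference inequality applied to $L_1$ errors, see Devroye (1991). Rescaling a bandwidth to pass from one kernel to another is familiar from Marron and Nolan (1988) and Savchuk, Hart and Sheather (2010).

Besides textbook analysis and probability, we use only the following inequality of McDiarmid (1989). If $Z$ is a function of $n$ independent random variables, and changing any one of them changes $Z$ by at most $\delta$, then
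$$\mathbf P\{|Z-\mathbf EZ|>t\}\le2e^{-2t^2/(n\delta^2)},\qquad t>0.\tag{1}$$

## Section 2: C-OPTIMALITY

**Statement of the theorem.** Fix an even integer $s\ge2$. Call a function $G$ *admissible* if

A. $G$ is bounded and $\int(1+|x|^s)|G(x)|\,dx<\infty$;

B. $\int x^iG(x)\,dx=0$ for $0<i<s$;

C. there is a constant $B$ such that $\int|G-G_c|\le B(c-1)$ for all $c>1$.

Condition C is what Devroye calls smoothness. The admissible functions form a vector space that is closed under $G\mapsto G_h$. Put
$$\alpha(G)=\frac1{s!}\int x^sG(x)\,dx,\qquad\sigma(G)=\sqrt{\int G^2}.$$

Let $\mathcal F$ be the class of densities $f$ such that $f,\dots,f^{(s-1)}$ are absolutely continuous, $f^{(s)}$ is integrable, and at least one of the following holds:

(W) $\int|x|^{1+\epsilon}f(x)\,dx<\infty$ for some $\epsilon>0$;

(V) $\int\sqrt{u_f}<\infty$, where $u_f(x)=\sup_{|y|\le1}f(x+y)$.

Either condition implies $\int\sqrt f<\infty$. This is Devroye's class $\mathcal F_s\cap(\mathcal W\cup\mathcal V)$. The integrability of $f^{(s)}$ is implicit there, as explained in the remarks below.

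**THEOREM M1.** *Let $K$ and $L$ be admissible, with $\int K=\int L=1$, $\alpha(K)\ne0$ and $\alpha(L)=0$. Put $\tau=\sigma(K-L)/\sigma(K)$. Then, for every $f\in\mathcal F$,*
$$\limsup_{n\to\infty}\frac{\mathbf E\int|f_{nH}-f|}{\mathbf E\inf_h\int|f_{nh}-f|}\le\max(\tau,1/\tau).$$
*If $H$ is replaced by $H/\lambda$, where $\lambda=\tau^{2/(2s+1)}$, the ratio tends to one.*

**COROLLARY (Devroye, 1989, Theorem O1).** *If in addition $u=4\sigma(L)/\sigma(K)<1$, then $H$ is $C$-optimal for every $f\in\mathcal F$, with $C=(1+u)/(1-u)$.*

PROOF. The triangle inequality in $L_2$ gives $|\tau-1|\le u/4$. Hence
$$\max(\tau,1/\tau)\le\frac1{1-u/4}\le\frac{1+u}{1-u}.$$
Also, $\mathbf E\inf_h\le\inf_h\mathbf E$. □

Every pair of kernels allowed in Devroye's theorem satisfies these hypotheses. We make no use of symmetry, of unimodal majorants, or of compact support for $L$ in case (V).

EXAMPLE. Devroye asks about the criterion $\int|f_{nh}-f_{nh}*K_h|$, which corresponds to $L=2K-K*K$. If $K$ is as in Theorem M1, then this $L$ is admissible and $\alpha(L)=0$, so the theorem applies. For the normal kernel, $s=2$ and $\tau^2=1+1/\sqrt2-2\sqrt{2/3}$. Thus $H/\lambda\approx1.68\,H$ is asymptotically optimal throughout $\mathcal F$.

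**A common limit for the error and the criterion.** Fix $f\in\mathcal F$. Let $N$ be a standard normal random variable, and define
$$\Psi(a,b)=\int\mathbf E\left|af^{(s)}(x)+bN\sqrt{f(x)}\right|dx.$$
This function is finite and positively homogeneous. It is even and convex in each argument, and hence nondecreasing in $|a|$ and in $|b|$. No polynomial is a density, so $\int|f^{(s)}|>0$. Therefore, for some $c_0>0$,
$$\Psi(a,b)\ge\max\{\Psi(a,0),\Psi(0,b)\}\ge c_0(|a|+|b|).\tag{2}$$

For admissible $G$ with $\alpha(G)\neq0$, put
$$Z_n(h)=\int\Big|\frac1n\sum_{j=1}^nG_h(x-X_j)-f(x)\int G\Big|\,dx,\qquad\psi_G(t)=\Psi\Big(\alpha(G)t^s,\frac{\sigma(G)}{\sqrt t}\Big).$$
Then $Z_n$ is the error when $G=K$, and the criterion when $G=K-L$. By (2), the positive function $1/\psi_G$ is bounded on $(0,\infty)$ and tends to zero at both ends. Finally, let
$$h_n=n^{-1/(2s+1)},\qquad r_n=h_n^s=(nh_n)^{-1/2}=n^{-s/(2s+1)}.$$

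**THEOREM M2.** *Let $f\in\mathcal F$, and let $G$ be admissible with $\alpha(G)\ne0$. There are constants $\epsilon_n\to0$ such that, with probability $1-O(1/n)$,*
$$\sup_{h>0}\left|\frac{r_n}{Z_n(h)}-\frac1{\psi_G(h/h_n)}\right|\le\epsilon_n.$$

This is proved in Section 3.

**Proof of Theorem M1.** Put $p=1/\psi_K$, $q=1/\psi_{K-L}$, $\tau_-=\min(1,\tau)$ and $\tau_+=\max(1,\tau)$. We have $\alpha(K-L)=\alpha(K)\neq0$ and $\sigma(K-L)=\tau\sigma(K)$. By monotonicity, $\Psi(a,\tau b)$ lies between $\Psi(a,b)$ and $\Psi(\tau a,\tau b)=\tau\Psi(a,b)$. Hence
$$\tau_-\,q\le p\le\tau_+\,q.\tag{3}$$

Apply Theorem M2 to $K$ and to $K-L$, with a common sequence $\epsilon_n$, and consider the event on which both bounds hold. Since $H$ maximizes the reciprocal of the criterion, $q(H/h_n)\ge\sup q-2\epsilon_n$. By (3),
$$\frac{r_n}{\int|f_{nH}-f|}\ge p(H/h_n)-\epsilon_n\ge\frac{\tau_-}{\tau_+}\sup p-3\epsilon_n.$$
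On the same event,
$$\frac{r_n}{\inf_h\int|f_{nh}-f|}\le\sup p+\epsilon_n.$$
All errors are at most $1+\int|K|$, so the complementary event contributes $O(1/n)=o(r_n)$ to each expected error. Since $0<\sup p<\infty$ and $\tau_+/\tau_-=\max(\tau,1/\tau)$, the first assertion follows.

For the second, use $G=\lambda^{-s}(K-L)_\lambda$ in place of $K-L$. Its functional $Z_n$ is minimized at $H/\lambda$. Moreover, $\alpha(G)=\alpha(K)$ and $\sigma(G)=\lambda^{-s-1/2}\tau\sigma(K)=\sigma(K)$. The argument now runs with $q=p$ and bounds the upper limit by one. The ratio is never less than one. □

**Remarks.** Devroye states his result for densities in the saturation class of $K$, where $\int|f*K_h-f|=O(h^s)$, and he uses $\int|f^{(s)}|<\infty$ in the proof of his Lemma O6. The first property implies the second. Indeed, for infinitely differentiable $\phi$ of compact support, Taylor's formula for $\phi$ and integration by parts give
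$$h^{-s}\int\phi\,(f*K_h-f)\to\alpha(K)\int\phi^{(s)}f=\alpha(K)\int\phi f^{(s)},$$
and one takes the supremum over $|\phi|\le1$.

Exact minimization is not essential. If $H$ minimizes the criterion to within a deterministic factor $1+o(1)$, we still have $q(H/h_n)\ge\sup q-o(1)$, and the rest of the proof is unchanged.

## Section 3: THE UNIFORM LIMIT

Let $f$ and $G$ be as in Theorem M2. Write $\alpha=\alpha(G)$, $\sigma=\sigma(G)$, $\gamma=\int G$ and $\psi=\psi_G$.

**Two properties of the density.** First, $f$ is bounded. On $[0,1]$, the function $f(x+\cdot)$ is within $\int|f^{(s)}|$ of its Taylor polynomial of degree $s-1$. That polynomial therefore has $L_1[0,1]$ norm at most $1+\int|f^{(s)}|$. By equivalence of norms in finite dimension, its constant term $f(x)$ is bounded uniformly in $x$.

Second, there is a positive integrable function $v$ such that
$$\int f/v<\infty,\qquad v(x)\le(1+|y|)^2\,v(x+y)\quad\text{for all }x,y.\tag{4}$$
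Under (W), we may assume $\epsilon\le1$ and take $v(x)=(1+|x|)^{-1-\epsilon}$. Under (V), take $v(x)=\int\sqrt{u_f(z)}\,(1+|x-z|)^{-2}dz$. The range $|x-z|\le1$ alone gives $v\ge\sqrt f$, so $f/v\le v$. In both cases, the second part of (4) follows from $1+|x+y|\le(1+|x|)(1+|y|)$.

**The expected value.**

**LEMMA U1.** *If $h\to0$ and $nh\to\infty$, then $\mathbf EZ_n(h)\sim\Psi(\alpha h^s,\sigma/\sqrt{nh})=r_n\psi(h/h_n)$.*

PROOF. Write $Z_n(h)=\int|\beta+\xi/\sqrt{nh}|$, where
$$\beta=f*G_h-\gamma f,\qquad\xi(x)=\sqrt{\frac hn}\sum_{j=1}^n\big(G_h(x-X_j)-f*G_h(x)\big).$$
Taylor's formula and the vanishing moments of $G$ give
$$h^{-s}\beta(x)-\alpha f^{(s)}(x)=\int y^sG(y)\int_0^1\frac{(1-z)^{s-1}}{(s-1)!}\big(f^{(s)}(x-zhy)-f^{(s)}(x)\big)\,dz\,dy.$$
By continuity of translation in $L_1$ and dominated convergence, $\int|\beta-\alpha h^sf^{(s)}|=o(h^s)$.

For fixed $x$, the terms of $\xi(x)$ are independent, centered, and bounded by $2\sup|G|/\sqrt{nh}\to0$. As $f$ is bounded and continuous,
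$$\mathbf E\,\xi(x)^2=f*(G^2)_h(x)-h\,(f*G_h(x))^2\to\sigma^2f(x).$$
So $\xi(x)\to\sigma N\sqrt{f(x)}$ in distribution, by Lindeberg's theorem if $f(x)>0$ and trivially otherwise. On a suitable probability space the convergence is almost sure. It then also holds in mean, because the second moments are bounded. Consequently,
$$d(x):=\sup_{a\in\mathbb R}\Big|\,\mathbf E|a+\xi(x)|-\mathbf E\big|a+\sigma N\sqrt{f(x)}\big|\,\Big|\to0.$$

To integrate this, note that $d\le\mathbf E|\xi|+\sigma\sqrt f$, so $d^2\le2f*(G^2)_h+2\sigma^2f$. For $h\le1$, (4) yields
$$\int\frac{d^2}v\le D:=4\int\frac fv\cdot\int(1+|y|)^2G(y)^2\,dy<\infty.$$
For any $A>0$ we have $d\le\min(d,Av)+d^2/(Av)$. Dominated convergence gives $\limsup\int d\le D/A$, and therefore $\int d\to0$. Altogether,
$$\Big|\mathbf EZ_n(h)-\Psi\Big(\alpha h^s,\frac\sigma{\sqrt{nh}}\Big)\Big|\le\int|\beta-\alpha h^sf^{(s)}|+\frac{\int d}{\sqrt{nh}}=o\Big(h^s+\frac1{\sqrt{nh}}\Big).$$
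The lemma follows from (2). □

Let $\hat G(\theta)=\int e^{i\theta x}G(x)\,dx$, and define $\hat f$ likewise. The moment conditions give $\hat G(\theta)-\gamma\sim\alpha(i\theta)^s$ as $\theta\to0$. Thus
$$\hat G(\theta)\ne\gamma\quad\text{for all sufficiently small }\theta>0.\tag{5}$$

**LEMMA U2.** *As $n\to\infty$,*
$$\sup_{h>0}\left|\frac{r_n}{\mathbf EZ_n(h)}-\frac1{\psi(h/h_n)}\right|\to0.$$

PROOF. It suffices to show that the difference tends to zero along every sequence $h=h(n)$. By passing to subsequences, we may assume that one of three cases holds.

*Case 1: $h\to0$ and $nh\to\infty$.* Use Lemma U1 and the boundedness of $1/\psi$.

In the other two cases $1/\psi(h/h_n)\to0$, so we need only show that $\mathbf EZ_n(h)/r_n\to\infty$.

*Case 2: $nh$ is bounded.* We enlarge the sample. Let $m=\lceil\sqrt n/h\rceil$, so that $mh\sim\sqrt n$ and eventually $m\ge n$. An average of $m$ terms is the average of the averages over all subsets of $n$ terms. The triangle inequality therefore gives $\mathbf EZ_m(h)\le\mathbf EZ_n(h)$. By Lemma U1 for the sample size $m$, and by (2),
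$$\mathbf EZ_n(h)\ge\mathbf EZ_m(h)\ge(c_0\sigma+o(1))\,n^{-1/4}.$$
This suffices, since $r_n\le n^{-2/5}$.

*Case 3: $h\ge\eta$ for some constant $\eta>0$.* By (5), we can fix $\theta>0$ such that $\hat G(\theta)\ne\gamma$ and $|\hat f|\ge1/2$ on $[0,\theta/\eta]$. The $L_1$ norm of a function bounds its Fourier transform, so Jensen's inequality gives
$$\mathbf EZ_n(h)\ge\int|f*G_h-\gamma f|\ge|\hat f(\theta/h)|\,|\hat G(\theta)-\gamma|\ge\tfrac12|\hat G(\theta)-\gamma|.\qquad\square$$

**Proof of Theorem M2.** We split the values of $h$ into three ranges.

*The range $n^{-4}\le h\le n$.* Cover it by a geometric grid of ratio $1+1/n$, with $O(n\log n)$ points. For $1\le c\le1+1/n$,
$$|Z_n(h)-Z_n(ch)|\le\int|G-G_c|\le B/n.$$
Changing one observation changes $Z_n(h)$ by at most $2\int|G|/n$. Apply (1) with $t=\log n/\sqrt n$ at every grid point. With probability $1-O(1/n)$, we obtain throughout the range
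$$|Z_n(h)-\mathbf EZ_n(h)|\le\frac{\log n}{\sqrt n}+\frac{2B}n=o(r_n).$$
By Lemma U2, $r_n/\mathbf EZ_n(h)$ is bounded uniformly in $h$ for large $n$. On the above event, replacing $\mathbf EZ_n(h)$ by $Z_n(h)$ therefore changes this quotient by at most a deterministic $o(1)$. Lemma U2 now gives the required bound in this range.

In the two remaining ranges, $1/\psi(h/h_n)\to0$ uniformly. It is thus enough to bound $Z_n$ from below there by a positive constant, with probability $1-O(1/n)$.

*The range $h<n^{-4}$.* The intervals $[X_j-n^{-3},X_j+n^{-3}]$ are disjoint, except with probability at most $\binom n2\,4n^{-3}\sup f=O(1/n)$. Suppose that they are. Split $G$ into its parts on and off $[-n,n]$. The first part, scaled by $h$ and centered at $X_j$, is supported in the $j$-th interval. Integrating over the union of the intervals gives, for all $h<n^{-4}$,
$$Z_n(h)\ge\int_{|y|\le n}|G|-\int_{|y|>n}|G|-\frac{2|\gamma|\sup f}{n^2}.$$
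The right side tends to $\int|G|>0$.

*The range $h>n$.* By (5), fix $\theta$ with $\hat G(\theta)\ne\gamma$. Put $U=\frac1n\sum_j\min(2,|\theta X_j|/n)$. Take the Fourier transform at $\theta/h$ and use $|e^{iz}-1|\le\min(2,|z|)$. For all $h>n$,
$$Z_n(h)\ge\Big|\hat G(\theta)\,\frac1n\sum_{j=1}^ne^{i\theta X_j/h}-\gamma\hat f(\theta/h)\Big|\ge|\hat G(\theta)-\gamma|-(U+\mathbf EU)\int|G|.$$
Here $\mathbf EU\to0$ by dominated convergence, and $\operatorname{Var}U\le1/n$. By Chebyshev's inequality, the right side exceeds $|\hat G(\theta)-\gamma|/2$ with probability $1-O(1/n)$. □

## Section 4: REFERENCES

A. Berlinet and L. Devroye, "A comparison of kernel density estimates," *Publications de l'Institut de Statistique de l'Université de Paris*, vol. 38, pp. 3–59, 1994.

L. Devroye, "The double kernel method in density estimation," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 25, pp. 533–580, 1989.

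L. Devroye, "Exponential inequalities in nonparametric estimation," in: *Nonparametric Functional Estimation and Related Topics* (edited by G. Roussas), pp. 31–44, Kluwer, Dordrecht, 1991.

L. Devroye and L. Györfi, *Nonparametric Density Estimation: The L1 View*, John Wiley, New York, 1985.

L. Devroye and G. Lugosi, "A universally acceptable smoothing factor for kernel density estimates," *Annals of Statistics*, vol. 24, pp. 2499–2512, 1996.

L. Devroye and G. Lugosi, "Nonasymptotic universal smoothing factors, kernel complexity and Yatracos classes," *Annals of Statistics*, vol. 25, pp. 2626–2637, 1997.

P. P. B. Eggermont and V. N. LaRiccia, *Maximum Penalized Likelihood Estimation, Volume I: Density Estimation*, Springer, New York, 2001.

P. Hall and M. P. Wand, "Minimizing L1 distance in nonparametric density estimation," *Journal of Multivariate Analysis*, vol. 26, pp. 59–88, 1988.

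M. C. Jones, "On some kernel density estimation bandwidth selectors related to the double kernel method," *Sankhyā Series A*, vol. 60, pp. 249–264, 1998.

J. S. Marron and D. Nolan, "Canonical kernels for density estimation," *Statistics and Probability Letters*, vol. 7, pp. 195–199, 1988.

C. McDiarmid, "On the method of bounded differences," in: *Surveys in Combinatorics 1989*, pp. 148–188, Cambridge University Press, 1989.

O. Y. Savchuk, J. D. Hart, and S. J. Sheather, "Indirect cross-validation for density estimation," *Journal of the American Statistical Association*, vol. 105, pp. 415–423, 2010.
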